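# The Monitorable Fragment of Static Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A runtime monitor for algorithmic fairness watches one execution of an unknown Markov chain and reports confidence intervals for an arithmetic expression over long-run averages. On a countable state space, existing monitors either require a stationary start and a bound on the mixing time, or handle only expressions over transition probabilities. We determine exactly which expressions can be monitored without a mixing-time bound. From an arbitrary start, they are those that can be rewritten using ratios of averages of functions that vanish away from a finite set of states. All of them can be monitored at the rate of a single coin. A stationary start enlarges the class to functions that tend to zero at infinity, and convergence can then be arbitrarily slow. For division-free expressions, we also identify the smallest interval to which a sound monitor can converge. Finally, for finitely presented expressions of fixed arity, monitorability is decidable in randomized polynomial time, whereas its one-sided version is undecidable.

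## 1 Introduction

Runtime verification can estimate the bias of a deployed decision-maker without access to its model. Henzinger, Karimi, Kueffner and Mallik [1] treat the system as a Markov chain with countably many states. They specify bias by *bounded specification expressions* (BSEs). These are arithmetic expressions over long-run averages of *atoms*, which are bounded functions of a sliding window.

They construct two monitors. The first handles every BSE, even under partial observation, but needs a stationary start and a bound on the mixing time. The second needs neither, but handles only *probabilistic specification expressions* (PSEs), which combine transition probabilities of a fully observed chain. A mixing-time bound can be costly: in their lending experiment, the first monitor would need about $10^{12}$ observations to estimate demographic parity within $0.1$.

We ask where the boundary between these two results lies. *Which BSEs can be monitored without a mixing-time bound?* Call an atom *anchored* if it vanishes on all windows that avoid some finite set of states, and *fading* if it is a uniform limit of anchored atoms. The answer is as follows.

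| The monitor may assume | Monitorable BSEs | Pointwise width |
|---|---|---|
| nothing further | arithmetic over ratios of anchored atoms | $O(t^{-1/2})$ |
| a stationary start | arithmetic over ratios of fading atoms | can shrink arbitrarily slowly |
| a stationary start and a mixing bound [1] | all | $O(t^{-1/2})$ |

Our contributions are the following.

1. **Monitors beyond PSEs:** We monitor every anchored expression with finitely many registers. Only the anchor states need to be fully observed (Theorem 1).
2. **Expressive completeness:** Every BSE that has a convergent sound monitor, however slow, can be rewritten as an anchored expression (Theorem 2).
3. **The value of stationarity:** From a stationary start, exactly the fading expressions are monitorable (Theorem 7).
4. **Optimal verdicts:** We determine the best limiting interval for every division-free BSE (Theorem 8).
5. **Decision problems:** For finitely presented atoms of fixed arity, monitorability is in coRP, but monitorability from above is undecidable (Theorems 9 and 10).

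### 1.1 Motivating Examples

We use the lending model of [1]. Applicants are represented by sets of states $A$ and $B$, one set per group and one state per credit score. The states $Y$ and $N$ record the decision, and $\rho(\cdot)$ denotes the frequency of a pattern.

**Demographic parity:** The acceptance rate $\rho(AY)/\rho(A)$ weights credit scores by their stationary frequencies. When the graph is unknown, these frequencies depend on every row of the transition matrix, so the rate is not a PSE. It is anchored whenever $A$ is finite. The variant $\rho(AY)/(\rho(AY)+\rho(AN))$ is anchored at $\{Y,N\}$, so it needs no mixing-time bound even when credit scores are hidden.

**Absolute demographic parity:** The expression $\rho(AY)-\rho(BY)$, also studied in [1], is not monitorable. The system might eventually enter an unseen state and idle there for very long, which would shrink both frequencies. The best possible limiting verdict is the interval between $0$ and the true value.

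### 1.2 Related Work

Fairness monitoring for independent inputs is due to Albarghouthi and Vinitsky [2]. The closest work to ours is [1]. Cano, Henzinger and Kueffner [3] survey the area and observe that limit averages cannot be monitored under arbitrary dynamics. Kurečka et al. [4] recently gave anytime-valid monitors for robust stochastic models. Mixing-time bounds can be avoided when the state space is finite and known [5], or when a lower bound on the positive transition probabilities is known [6]. We assume neither, and we know of no earlier characterization of the monitorable BSEs.

Maximal monitorable fragments are known for non-probabilistic logics [7], and one-sided monitoring corresponds to quantitative safety [8]. The form of our result recalls the theorem of Peled and Wilke [9], which turns stutter invariance into a syntactic restriction.

Several ingredients are classical. Hiding an alternative behind a rare event is the argument of Bahadur and Savage [10]. Donoho [11] related one-sided inference to semicontinuity, and Asmussen, Glynn and Thorisson [12] proved a related impossibility for detecting stationarity. Our monitor is a form of the regenerative method [13]. Lemma 5 is a Livšic-type theorem [14] in which only Markov measures may be used as tests, and it uses Markov exchangeability [15]. Theorem 10 follows the strategy of Hatami and Norine [16], who force integer values through inequalities between pattern densities.

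## 2 Preliminaries

### 2.1 Markov Chains

States are elements of $\mathbb N=\{0,1,\dots\}$, and $[0;k]=\{0,\dots,k\}$. A *chain* $M$ is an irreducible, positively recurrent transition matrix on a nonempty set $S_M\subseteq\mathbb N$. It is *finite* if $S_M$ is finite, *full* if $S_M=\mathbb N$, and it *avoids* $F$ if $S_M\cap F=\emptyset$. Its stationary distribution is $\pi$, and a word $w$ has stationary probability
$$\mu_M(w)=\pi(w_1)\prod_i M(w_i,w_{i+1}).$$
Chains converge *in law* if all these probabilities converge. By Scheffé's lemma, the convergence then holds in total variation for each word length.

**Censoring.** The chain $M|B$ records the visits of $M$ to a set $B$ with $\pi(B)>0$. Its stationary distribution is $\pi(\cdot\mid B)$, and its entries are at least the corresponding entries of $M$. Hence
$$\mu_{M|B}(w)\ge\mu_M(w)/\pi(B)\quad\text{for words }w\text{ over }B. \tag{1}$$
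In particular, $M|[0;k]$ converges in law to $M$.

**Gluing.** A chain is determined by its edge measure $(i,j)\mapsto\mu_M(ij)$. Let $\mu$ be a convex combination of the edge measures of one or more chains with disjoint state spaces. Let $\gamma$ be a distribution whose support $S$ contains these spaces. The measure $(1-\varepsilon)\mu+\varepsilon\,\gamma\otimes\gamma$ has equal marginals, so it defines a chain on $S$ with positive entries. As $\varepsilon\to0$, its word probabilities converge to the same convex combination of word probabilities.

### 2.2 Specifications

**Syntax.** An *atom* of arity $n$ is a bounded function $\nu:\mathbb N^n\to\mathbb R$. The indicator of a word or pattern $w$ is written $\rho(w)$. A BSE is built from atoms and constants with $+$, $\cdot$ and $\div$.

**Semantics.** An atom has the value $\nu(M)=\sum_w\mu_M(w)\nu(w)$. A BSE $\varphi$ is *defined* at $M$ if its evaluation involves no division by zero. Its value $\varphi(M)$ then agrees almost surely with its path-based value [1, Sec. 3]. We always assume that $\varphi$ is defined at some chain. We say that $\psi$ *represents* $\varphi$ if, at every full chain where $\varphi$ is defined, $\psi$ is defined and has the same value.

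**Coordinates.** Let $\nu_1,\dots,\nu_d$ be the atoms of $\varphi$, padded to a common arity $n$, and put
$$x(M)=(1,\nu_1(M),\dots,\nu_d(M)).$$
Write each atom as $x_h/x_0$ and apply the usual rules for fractions. This gives homogeneous polynomials $P,Q$ of a common degree $D$, which is at most the number of atom occurrences. Wherever $\varphi$ is defined, $Q(x(M))\ne0$ and $\varphi(M)=(P/Q)(x(M))$. Moreover, $\varphi$ is defined exactly where one polynomial is nonzero, namely the product of the numerators of its divisors.

## 3 Monitorable Specifications

A *monitor* $\mathcal A$ maps finite words to closed intervals, possibly unbounded or empty. The empty interval has width zero. We write $\mathcal A_t$ for the output on the first $t$ states $W_1\dots W_t$.

**Definition 1 (Soundness [1]).** A monitor is *$\delta$ pointwise sound* if $\mathbb P(\varphi(M)\in\mathcal A_t)\ge1-\delta$ for all $t$. It is *$\delta$ uniformly sound* if $\mathbb P(\forall t:\varphi(M)\in\mathcal A_t)\ge1-\delta$. Both conditions range over all full chains at which $\varphi$ is defined and over all initial distributions.

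This is the class of systems on which [1] monitors PSEs. A monitor *converges* on a chain, with a given initial distribution, if the width of $\mathcal A_t$ tends to zero in probability.

**Definition 2 (Monitorability).** A BSE is *monitorable* if, for some $\delta<1/2$, some $\delta$ pointwise sound monitor converges on all these systems. We add the words *from stationarity* when only stationary initial distributions are considered.

The definition is deliberately weak. It restricts neither memory nor computation nor the rate of convergence.

**Fragments.** For a finite set $F$, let $\|\nu\|_F=\sup\{|\nu(w)|:w\in(\mathbb N\setminus F)^n\}$. The atom $\nu$ is *anchored at $F$* if $\|\nu\|_F=0$, and *fading* if $\|\nu\|_{[0;k]}\to0$. An *anchored expression* is an arithmetic expression over constants and ratios $\nu\div\nu'$ of anchored atoms. *Fading expressions* are defined in the same way. PSEs are the anchored expressions that use only the ratios $\rho(ij)\div\rho(i)$.

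**Problem 1.** Characterize the BSEs that are monitorable, and those that are monitorable from stationarity.

## 4 Monitoring from an Arbitrary Start

### 4.1 Key Idea

A finite trace gives no upper bound on the mean length of an excursion from a finite set $F$. An anchored atom collects only a bounded reward during each excursion, and the unknown mean length cancels in a ratio of two such atoms.

Conversely, a second chain can be attached to the system through transitions that are too rare to be seen. A monitorable expression must be insensitive to this operation. We turn that insensitivity into an algebraic invariance, and then into a normal form.

### 4.2 Monitoring Algorithm

Let all atoms be anchored at $F$, and rescale them so that $|\nu_h|\le1$.

**Samples.** Suppose the chain visits $i\in F$ at time $T$ and next visits $F$ at time $T'$. This visit yields the values
$$\mathbf 1\{W_{T'}=j\}\quad(j\in F),\qquad\sum_{s=T}^{T'-1}\nu_h(W_s\dots W_{s+n-1})\quad(1\le h\le d).$$
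Denote their means by $p_{ij}$ and $m_{ih}$. There are $b=|F|(|F|+d)$ such means. The monitor averages the values from the visits to $i$ numbered $1,n+1,2n+1,\dots$.

**Confidence intervals.** At time $t$, an average of $k$ completed samples receives the radius
$$2n\sqrt{\frac{\log\bigl(2b\,\ell(\ell+1)/\delta\bigr)}{k}},\qquad
\ell=\begin{cases}1+\lfloor\log_2(t/k)\rfloor&\text{(pointwise)},\\ 1+\lfloor\log_2k\rfloor&\text{(uniform)}.\end{cases}$$

**Output.** Let $\tau_i(p)$ be the determinant of $I-p$ with row and column $i$ deleted. The monitor replaces each $\nu_h$ by $\sum_{i\in F}\tau_i(p)m_{ih}$ and evaluates $\varphi$ in interval arithmetic, using polynomial-size division-free circuits for the determinants [17]. It outputs $\mathbb R$ if a sample is missing or a divisor interval contains zero.

**Theorem 1.** *For every anchored expression and every $\delta\in(0,1)$, the two monitors are $\delta$ pointwise sound and $\delta$ uniformly sound, respectively. Almost surely, their outputs shrink to $\varphi(M)$ with widths $O(t^{-1/2})$ and $O(\sqrt{\log\log t/t})$. They keep $O(b+n)$ registers and use polynomially many operations per observation.*

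*The same guarantees hold on every chain containing $F$. They also hold on every irreducible, positively recurrent, partially observed chain in which each label in $F$ belongs to exactly one state.*

The constants in the widths depend on the chain. Our main result is the converse.

**Theorem 2.** *A BSE $\varphi$ is monitorable if and only if an anchored expression represents it.*

*If $\varphi$ is not monitorable, then there is a division-free BSE $\chi$, nonzero at some chain, with the following property. If $\varphi$ is defined at a chain $M$, finite or infinite, and $\chi(M)\neq0$, then no $\delta$ pointwise sound monitor with $\delta<1/2$ converges on $M$.*

Thus an expression can either be monitored everywhere at the rate of a coin, or only on a proper algebraic subset of chains.

### 4.3 Technical Proofs of Correctness

*Proof of Theorem 1.* At most $n$ of the windows starting in $[T;T'-1]$ meet $F$, so all sample values lie in $[-n,n]$. A sample is determined by time $T'+n-1$, and the next sampled visit to $i$ occurs no earlier. By the strong Markov property, the samples for each $i$ are i.i.d.

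For the centered partial sums $S_k$ of such samples, Hoeffding's maximal inequality [18] gives
$$\mathbb P\Bigl(\max_{k\le k_0}|S_k|\ge z\Bigr)\le2e^{-z^2/(2n^2k_0)}.$$
The sample sizes with a given value of $\ell$ lie in a range $[k_0/2,k_0]$. The radius therefore fails somewhere in this range with probability at most $\delta/(b\,\ell(\ell+1))$. Summing over $\ell$ and over the $b$ means gives total error at most $\delta$. In the pointwise case, $t$ is fixed throughout this argument.

Kac's cycle formula gives $\nu_h(M)=\sum_{i\in F}\pi(i)m_{ih}$. Since $p=M|F$, the Markov chain tree theorem shows that $(\tau_i(p))_{i\in F}$ is a positive multiple of $(\pi(i))_{i\in F}$. The factor cancels in every ratio, which proves soundness.

The number of samples for $i$ is $(1+o(1))\pi(i)t/n$ almost surely, and the averages converge. All divisors are nonzero at the true means. Interval arithmetic thus eventually enlarges the radii by at most a constant factor. The monitor stores the last $n$ observations, the averages, their counts and the unfinished sums. The proof uses only that visits to the states of $F$ can be recognized, so it also gives the extensions. ∎

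**Generic chains.** We first show that division by zero can be avoided by a perturbation.

**Lemma 3.** *Let $G$ be a polynomial with $G(x(M_0))\neq0$ for some chain $M_0$. Every chain is a limit in law of full chains $M$ with $G(x(M))\neq0$.*

*Proof.* The positive stochastic matrices on $[0;k]$ form a connected manifold on which $G\circ x$ is analytic. Censoring and gluing $M_0$ show that this function is not identically zero for any sufficiently large $k$. It is then nonzero on a dense subset. Such matrices approximate every chain, and gluing approximates each of them by full chains. ∎

**Hiding a chain.** The next lemma is the source of our lower bounds.

**Lemma 4.** *Let $M$ be a chain, let $M_k$ be finite chains avoiding $[0;k]$, and let $s_k>0$. There are full chains $M'_k$ at which $\varphi$ is defined and such that*
$$(1+s_k)\,x(M'_k)=x(M)+s_k\,x(M_k)+o(1).$$
*If $\varphi(M'_k)\to v\in\mathbb R$, then the following hold on $M$ for every $t$.*

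*(a) A $\delta$ pointwise sound monitor has $\mathbb P(v\notin\mathcal A_t)\le\delta$, from every initial distribution.*

*(b) If $s_k=s$ for all $k$, a monitor that is $\delta$ pointwise sound from stationarity has $\mathbb P(v\notin\mathcal A_t)\le(1+s)\delta$, from the stationary start.*

*Proof.* Glue $M|[0;k]$ and $M_k$ with weights in the ratio $1:s_k$, and perturb the result by Lemma 3. Both errors can be made $o(1/(1+s_k))$. This gives the displayed formula. It also gives $(1+s_k)\pi'_k(i)\to\pi(i)$ and $M'_k(i,j)\to M(i,j)$ for $i,j\in S_M$.

For (a), start $M'_k$ from the initial distribution of $M$. The probability of each finite path of $M$ then converges to its probability under $M$. If the closed output interval on that path excludes $v$, it excludes $\varphi(M'_k)$ for all large $k$. Fatou's lemma and soundness on $M'_k$ give the claim. For (b), the stationary path probabilities converge to $\mu_M(w)/(1+s)$, and the same argument applies. ∎

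**A canonical form for atoms.** An atom may have value zero on every chain avoiding $F$ without being anchored. Examples are $g(w_2)-g(w_1)$ and sums of differences such as $\rho(ijiki)-\rho(ikiji)$. The next lemma removes all such terms at once.

**Lemma 5.** *For every atom $\nu$ of arity $n$, there is an atom $\hat\nu$ of arity $n$ that has the same value on every chain and satisfies, for every finite $F$,*
$$\|\hat\nu\|_F\le C_n\sup\{|\nu(M)|:M\text{ is finite and avoids }F\}.$$
*The constant $C_n$ depends only on $n$.*

*Proof. Step 1: an expansion.* By a diagonal argument, choose states $z_k\to\infty$ such that $\nu$ converges on every word of length $n$ over $\mathbb N\cup\{*\}$ when $*$ is replaced by $z_k$. This extends $\nu$ to the additional letter $*$. Put $c=\nu(*^n)$.

Given a finite word $e$ over $\mathbb N$, pad it on both sides with infinitely many stars. Let $\Psi(e)$ be the sum of $\nu-c$ over all windows of the padded word. Define $\kappa$ on nonempty words recursively by
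$$\Psi(e)=\sum_{i\le j}\kappa(e_i\dots e_j).$$
For $|e|\ge2$, the number $\kappa(e)$ is the alternating sum of $\Psi$ over the four ways of keeping each end letter or replacing it by $*$. If $|e|>n$, no window covers both ends, so $\kappa(e)=0$. Taking the stationary expectation of $\Psi(W_1\dots W_t)/t$ and letting $t\to\infty$ gives
$$\nu(M)=c+\sum_{1\le|w|\le n}\mu_M(w)\,\kappa(w). \tag{2}$$

Call two words equivalent if they have the same first letter and the same multiset of transitions. Equivalent words use the same letters and have the same probability under every chain. Let $\bar\kappa(w)$ be the average of $\kappa$ over the finite class of $w$, and put
$$\hat\nu(w)=c+\sum_{j=1}^n\bar\kappa(w_1\dots w_j).$$
This function is bounded. By (2), it has the same value as $\nu$ on every chain.

*Step 2: recovering the coefficients.* Fix a finite set $G\subset\mathbb N$. Take a positive row vector $a$ and a positive matrix $B$, indexed by $G$, with $B\mathbf 1<\mathbf 1$ and $aB<a$. Such pairs form a nonempty open set. Write $[w]_{a,B}=a(w_1)\prod_iB(w_i,w_{i+1})$.

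For small $\varepsilon>0$, define a chain $M_\varepsilon$ on $G\cup\{*\}$. Inside $G$ it moves according to $B$. From $*$ it moves to $j\in G$ with probability $\varepsilon(a-aB)_j/(1-\varepsilon a\mathbf 1)$. All remaining probability goes to $*$. Its stationary distribution on $G$ is $\varepsilon a$, so a word $w$ over $G$ has frequency $\varepsilon[w]_{a,B}$.

Along a trajectory, compare the sum of $\nu-c$ over all windows with the sum of $\Psi$ over the maximal star-free runs. A window that meets at most one run contributes equally to both sums. A window that meets several runs causes a bounded discrepancy. It contains a visit to $G$ and a later transition from $*$ to $G$, so such windows have frequency $O(\varepsilon^2)$. Therefore
$$\nu(M_\varepsilon)=c+\varepsilon\sum_{w\text{ over }G}[w]_{a,B}\,\kappa(w)+O(\varepsilon^2). \tag{3}$$

*Step 3: the bound.* On the finite-dimensional space of functions on $(G\cup\{*\})^n$, consider the seminorm $\sup_M|\nu(M)|$, taken over chains with states in $G\cup\{*\}$. If it vanishes, then (3) shows that $c=0$ and that the sum in (3) is the zero polynomial in $(a,B)$. The coefficient of $[w]_{a,B}$ in that polynomial is $\bar\kappa(w)$ times the size of the class of $w$.

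The linear functionals $c$ and $\bar\kappa(w)$ thus vanish on the kernel of the seminorm, so they are bounded by a constant multiple of it. For $|G|\le n$, the constant depends only on $n$. Now let $G$ be the set of letters of a window avoiding $F$. Replacing $*$ by $z_k$ and passing to the limit bounds the seminorm by the supremum in the statement. ∎

**From invariance to syntax.** Let $V$ be the common zero set of the polynomials that vanish on all multiples of all vectors $x(M)$. It is a closed cone. It is also irreducible: by Lemma 3, two homogeneous polynomials that are each nonzero at some $x(M)$ are nonzero at a common one.

Call a vector $y$ *idle* if $V+y=V$ and
$$P(x+y)\,Q(x)=P(x)\,Q(x+y)\quad\text{for all }x\in V. \tag{4}$$
These are the translations that preserve $V$ and the rational function $P/Q$ on it, so they form a group. Let $L$ be the largest linear subspace consisting of idle vectors.

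**Lemma 6.** *Let $u_1,\dots,u_r$ be a basis of the linear functionals vanishing on $L$, regarded as linear combinations of the atoms $1,\nu_1,\dots,\nu_d$. Then $\varphi$ is represented by an arithmetic expression over the ratios $\hat u_j\div\rho(0)$.*

*Proof.* Complete $u$ to linear coordinates $(u,y)$, and expand $P=\sum_\beta P_\beta(u)y^\beta$ and $Q=\sum_\beta Q_\beta(u)y^\beta$. Let $\varphi$ be defined at a full chain $M$, and evaluate $u$ at $x(M)$. By (4), $P(u,y)=\varphi(M)Q(u,y)$ for all $y$. Hence $P_\beta(u)=\varphi(M)Q_\beta(u)$ for every $\beta$, and some $Q_\beta(u)$ is nonzero.

The polynomials $P_\beta$ and $Q_\beta$ are homogeneous of equal degree, so the same holds at $u'=u/\pi(0)$. It follows that
$$\varphi(M)=\frac{\sum_\beta P_\beta(u')\,Q_\beta(u')}{\sum_\beta Q_\beta(u')^2}.$$
By Lemma 5, $u'_j$ is the value of $\hat u_j\div\rho(0)$. ∎

*Proof of Theorem 2.* Sufficiency is Theorem 1. For the rest, let $\mathcal C$ be the set of chains at which $\varphi$ is defined and on which some pointwise sound monitor with $\delta<1/2$ converges from some initial distribution. Call $\mathcal C$ *dense* if every homogeneous polynomial vanishing on $x(\mathcal C)$ vanishes on $V$.

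If $\varphi$ is monitorable, then $\mathcal C$ is dense by Lemma 3. If $\mathcal C$ is not dense, a polynomial witnessing this is the required $\chi$. It remains to show that density yields an anchored representative.

We claim that there is a finite set $F$ such that $x(M')\in L$ for every finite chain $M'$ avoiding $F$. Suppose otherwise. Choose finite chains $M_k$ avoiding $[0;k]$ with
$$x(M_k)=l_k+e_k,\qquad l_k\in L,\quad 0\ne e_k\perp L.$$
After passing to a subsequence, $e_k/|e_k|$ converges to a unit vector $e\perp L$.

Fix $M\in\mathcal C$ and $s>0$, and apply Lemma 4 with $s_k=s/|e_k|$. The points
$$x'_k=(1+s_k)\,x(M'_k)-s_kl_k$$
lie in $V$ and converge to $x(M)+se$. Hence $x(M)+se\in V$.

Since $Q(x(M))\neq0$, we have $Q(x(M)+se)\ne0$ for all but finitely many $s$. For these $s$ and large $k$, idleness of $s_kl_k$ gives
$$\varphi(M'_k)=(P/Q)(x'_k)\longrightarrow v:=(P/Q)(x(M)+se).$$
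By Lemma 4(a), the output on $M$ contains $v$ with probability at least $1-\delta$. The same lemma with $s_k\to0$ gives this for $\varphi(M)$. Both values therefore lie in the output with probability at least $1-2\delta>0$, at every time. Convergence forces $v=\varphi(M)$.

Membership of $x(M)+se$ in $V$ and equation (4) for $y=se$ are polynomial conditions in $s$. They hold for infinitely many $s$, hence for all real $s$. By homogeneity and density, they extend from $x(\mathcal C)$ to all of $V$. The line $\mathbb Re$ is thus idle, which contradicts the maximality of $L$ and proves the claim.

Each $u_j$ now has value zero on every finite chain avoiding $F$. By Lemma 5, $\hat u_j$ is anchored at $F$, and Lemma 6 completes the proof. ∎

## 5 Monitoring from a Stationary Start

A stationary start makes it unlikely that the observed part of the chain has very small stationary mass. This lets the monitor bound the contribution of a fading atom on distant states.

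### 5.1 Monitoring Algorithm

Let $N_t$ count the visits to state $0$. For a fading atom $\nu$, let $\nu^{(k)}$ equal $\nu$ on windows meeting $[0;k]$ and zero elsewhere. For each $k\le t$, evaluate the uniform monitor of Theorem 1 for $\nu^{(k)}\div\rho(0)$ with error $\delta2^{-k-2}/d$. Widen its output on both sides by
$$\frac{2t}{\delta N_t}\,\|\nu\|_{[0;k]},$$
and intersect these intervals to obtain an interval for $\nu\div\rho(0)$. The output is $\mathbb R$ while $N_t=0$. A fading expression is evaluated from these ratios in interval arithmetic. This monitor may use unbounded memory.

**Theorem 7.** *A BSE is monitorable from stationarity if and only if a fading expression represents it. In that case, for every $\delta$, it has a convergent monitor that is $\delta$ uniformly sound from stationarity.*

*Convergence can be arbitrarily slow. Let $\nu(i)=a_i$, where $a_i>0$ decreases to zero, and let $\delta<1/2$. There are $c>0$ and $C\in\mathbb N$ such that every monitor for $\nu\div\rho(0)$ that is $\delta$ pointwise sound from stationarity has width at least $c\,a_{Ct}$ with probability at least $c$, on every stationary full chain and at every time $t$.*

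### 5.2 Technical Proofs of Correctness

Let $K$ be the set of all limits of sequences $x(M_k)$, where $M_k$ is finite and avoids $[0;k]$. This set is nonempty and compact.

*Proof of Theorem 7. Sufficiency.* The maximal ergodic inequality gives $\mathbb P(\sup_tN_t/t>2\pi(0)/\delta)\le\delta/2$. Outside this event, $1/\pi(0)\le2t/(\delta N_t)$ for all $t$. Since $|\nu(M)-\nu^{(k)}(M)|\le\|\nu\|_{[0;k]}$, a union bound gives uniform soundness. For fixed $k$, the widened interval converges to an interval that contains the true ratio and has radius $2\|\nu\|_{[0;k]}/(\delta\pi(0))$. Letting $k\to\infty$ gives convergence.

*Necessity.* Let $y\in K$, and let $M$ be a full chain at which $\varphi$ is defined. Apply Lemma 4(b) with a constant $s>0$ so small that $(2+s)\delta<1$ and $Q(x(M)+sy)\ne0$. Then $x(M)+sy\in V$, and convergence forces $(P/Q)(x(M)+sy)=\varphi(M)$. As in the proof of Theorem 2, the line $\mathbb Ry$ is idle. Hence $K\subseteq L$.

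By compactness, the supremum of $|u_j(M')|$ over finite chains avoiding $[0;k]$ tends to zero. Lemma 5 shows that $\hat u_j$ is fading, and Lemma 6 applies.

*Slow convergence.* Some state $1\le i\le Ct$ has $\pi(i)\le1/(Ct)$. Add mass $s$ to the edge $(i,i)$ and renormalize the edge measure. This raises $\nu\div\rho(0)$ by $sa_i/\pi(0)\ge sa_{Ct}$, and divides the probability of each path avoiding $i$ by $1+s$. The original chain visits $i$ by time $t$ with probability at most $1/C$. The output therefore contains both values with probability at least $1-(2+s)\delta-1/C$. This is positive for small $s$ and large $C$. ∎

The three classes in the introduction are distinct. For $a_i=1/\log(i+2)$, the lower bound is incompatible with the rate in Theorem 1, so $\nu\div\rho(0)$ has no anchored representative. The same modification divides $\rho(0)$ by $1+s$, so $\rho(0)$ is not monitorable even from stationarity.

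## 6 Monitoring Outside the Fragments

We return to arbitrary initial distributions. Let $\mathcal X$ be the closure of the set of all vectors $x(M)$, and put
$$J(M)=\{\alpha x(M)+(1-\alpha)y:\alpha\in[0,1],\ y\in K\}.$$
This set is compact and connected, and it lies in $\mathcal X$ by Lemma 4.

**Theorem 8.** *Suppose that $\varphi=f\circ x$ wherever $\varphi$ is defined, with $f$ continuous on $\mathcal X$. This holds, in particular, for every division-free BSE. On every full chain $M$:*

*(a) every $\delta$ pointwise sound monitor includes each point of the interval $f(J(M))$ with probability at least $1-\delta$, at every time;*

*(b) the outputs of one $\delta$ uniformly sound monitor, independent of $M$, almost surely lie eventually in every neighborhood of $f(J(M))$.*

For absolute demographic parity, both atoms vanish on $K$. The interval $f(J(M))$ then runs from $0$ to $\varphi(M)$, as claimed in Section 1.1.

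*Proof.* Part (a) is Lemma 4(a) with $1/(1+s_k)\to\alpha$.

For (b), monitor each entry $M(i,j)$ uniformly with error $\delta2^{-i-j-2}$. Output the smallest closed interval containing the values of $\varphi$ on all full chains compatible with these intervals. This monitor is uniformly sound. It suffices to show that, if full chains $M'_k$ converge entrywise to $M$, then every limit point of $x(M'_k)$ lies in $J(M)$.

For $i\ne0$ we have
$$\frac{\pi(i)}{\pi(0)}=\frac{\mathbb P_0(\text{visit }i\text{ before returning to }0)}{\mathbb P_i(\text{visit }0\text{ before returning to }i)}.$$
By recurrence, each of these probabilities and its complement is a sum of probabilities of finite paths. Fatou's lemma, applied to both sums, shows that they converge along $M'_k$. Along a subsequence, therefore, $\mu_{M'_k}(w)\to\alpha\mu_M(w)$ for all $w$ and some $\alpha\in[0,1]$.

Choose finite sets $B_k\uparrow\mathbb N$ slowly enough that this convergence holds in $\ell^1$ on words of lengths $1$ and $n$ over $B_k$. Both $\pi'_k(B_k)$ and the probability of a window inside $B_k$ then tend to $\alpha$. Windows meeting both $B_k$ and its complement consequently have probability $o(1)$.

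If $\alpha=1$, we are done. Otherwise censor $M'_k$ to a finite set outside $B_k$ of mass $1-\alpha+o(1)$, obtaining $M''_k$. By (1),
$$x(M'_k)=\alpha\,x(M)+(1-\alpha)\,x(M''_k)+o(1),$$
and every limit point of $x(M''_k)$ lies in $K$. ∎

## 7 Deciding Monitorability

**Finite presentations.** Fix a finite set $F\ni0$ of *named* states, and divide the other states into finitely many infinite *colors*. An atom is *finitely presented* if its value depends only on the names and colors in the window and on which positions hold equal states. Colors can encode groups, and equality tests can detect repeated applicant profiles. The input consists of rational tables for the atoms and an expression with rational constants, promised to be defined at some chain.

**Theorem 9.** *For finitely presented BSEs, monitorability and monitorability from stationarity coincide and are decidable. For every fixed arity, the problem is in coRP.*

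Call $\varphi$ *monitorable from above* if Definition 2 holds with convergence replaced by $\mathbb P(\sup\mathcal A_t>\varphi(M)+\varepsilon)\to0$ for every $\varepsilon>0$. For example, $\rho(0)$ is monitorable from above by Theorem 8.

**Theorem 10.** *Monitorability from above is undecidable for finitely presented BSEs of arity $7$.*

### 7.1 Technical Proofs of Correctness

*Proof of Theorem 9.* A finite chain $M'$ avoiding $F$ can be moved away from any finite set without changing $x(M')$. Hence $x(M')\in K$. Let $L_F$ be the span of these vectors. By Lemma 4, $x(M)+sx(M')\in V$ for all $M$ and $s>0$, so $V+L_F=V$.

Monitorability from stationarity implies $L_F\subseteq L$, by the proof of Theorem 7. Conversely, $L_F\subseteq L$ implies monitorability, by Lemmas 5 and 6 and Theorem 1. Both notions are therefore equivalent to (4) holding for all $y\in L_F$.

Apply the construction of Lemma 5 to the vector of atoms, taking $*$ to be a fresh state of a fixed color. The vectors $c$ and $\kappa(w)$ can be computed from the tables, and $c\in L_F$. For finitely supported real $a$ and $B$, put
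$$\Phi(s,a,B)=sc+\sum_{1\le|w|\le n}[w]_{a,B}\,\kappa(w).$$
Let $\Phi'$ be a second copy, in separate variables, that uses only unnamed states.

By (2), the values of $\Phi$ include all multiples of $x(M)$ for finite $M$. Likewise, the values of $\Phi'$ include all multiples of $x(M')$ for finite $M'$ avoiding $F$. By (3), $(x(M_\varepsilon)-c)/\varepsilon\to\Phi(0,a,B)$ on an open set of pairs $(a,B)$. Since $\Phi$ is polynomial, all its values lie in $V$. For the same reason, all values of $\Phi'$ lie in $L_F$. Our criterion is thus equivalent to the polynomial identity
$$P(\Phi+\Phi')\,Q(\Phi)=P(\Phi)\,Q(\Phi+\Phi').$$

Each monomial mentions at most $2Dn$ states. By symmetry, it suffices to keep the named states and $2Dn$ states of each color. The resulting finite identity has degree at most $2Dn$, and for fixed $n$ it has a circuit of polynomial size. Evaluation at a random point tests it in coRP [19]. ∎

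*Proof of Theorem 10.* It is undecidable whether an integer polynomial has an integer zero [20]. We may assume that the origin is not a zero. Replace every variable by a difference of two variables, and call the result $E(z_1,\dots,z_r)$. If $E$ has an integer zero, it has one with positive coordinates. Also $E(1,\dots,1)\neq0$. We use one color for each variable.

*Step 1: encoding an integer.* For a color $C$, put $h(i,j)=M(i,j)M(j,i)$ and $H(i)=\sum_{j\in C}h(i,j)\le1$. Define
$$g_l=\sum_{i\in C}\pi(i)H(i)^l\quad(l=0,1,2),\qquad e_l=\sum_{i,j\in C}\pi(i)h(i,j)^l\quad(l=1,2,3).$$
These are the frequencies of the patterns $ij_1i\cdots j_li$ and $(ij)^li$ within $C$. They are values of finitely presented atoms of arity at most $7$, and $g_1=e_1$. When $g_0e_1e_2>0$, put
$$\eta=\frac{e_2}{e_1},\qquad\xi=\frac{g_1}{g_0\eta},\qquad
\Delta=\frac2{\eta^2}\Bigl(\frac{g_2}{g_0}-\frac{g_1^2}{g_0^2}\Bigr)+\frac8{\eta^4}\cdot\frac{e_3-\eta e_2}{g_0}.$$

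Let $N(i)$ count the states $j\in C$ with $h(i,j)\ge\eta/2$. Every $h\ge0$ satisfies $|h-\eta\mathbf 1\{h\ge\eta/2\}|\le2h|h-\eta|/\eta$. By the Cauchy–Schwarz inequality,
$$(H(i)-\eta N(i))^2\le\frac4{\eta^2}\sum_{j\in C}h(i,j)\,(h(i,j)-\eta)^2.$$
Draw $i$ from $\pi(\cdot\mid C)$, under which $H$ has mean $\eta\xi$. We obtain $\mathbb E(\xi-N(i))^2\le\Delta$, and hence
$$\operatorname{dist}(\xi,\mathbb Z)^2\le\Delta. \tag{5}$$
Conversely, independent uniform sampling from $k$ states of $C$ gives $\xi=k$ and $\Delta=0$. By gluing, any choice of positive integers for the $r$ colors is realized in this way at a point of $K$.

*Step 2: the expression.* Write $\xi=(\xi_1,\dots,\xi_r)$. Compute a polynomial $\Lambda(\xi)$ that bounds $|\nabla E|$ within sup-distance $1$ of $\xi$, and put
$$\psi=4E(\xi)^2+4\Lambda(\xi)^2\sum_{q=1}^r\Delta_q-1.$$
Let $m$ be a positive power of the product of $g_0e_1e_2$ over all colors, large enough that $U=m\psi$ is a polynomial in the atoms. For a constant $\Gamma$ chosen below, define
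$$\varphi=\rho(0)\cdot(\Gamma+m^2\div\psi).$$

*Step 3: $E$ has no integer zero.* Round $\xi$ to a nearest integer vector, where $|E|\ge1$. By (5) and the mean value theorem, $\psi\ge1$ at every chain with $m>0$. By continuity, this holds at every point of $\mathcal X$ with $m>0$.

Thus $g=m^2/\psi=m^3/U$ extends continuously to $\mathcal X$, with value zero where $m=0$. Where $m>0$ we have $U\ge m$, so $|\nabla g|\le3m|\nabla m|+m|\nabla U|$. All coordinates lie in $[0,1]$. We can therefore compute from $m$ and $U$ a constant $\Gamma$ that bounds the derivative of $g$ along every segment $\alpha x(M)+(1-\alpha)y$, $0<\alpha\le1$, where $\varphi$ is defined at $M$ and $y\in K$.

Along this segment, $\varphi$ equals $\alpha\,\pi(0)(\Gamma+g)$, which is nondecreasing in $\alpha$. Its maximum on $J(M)$ is $\varphi(M)$. By Theorem 8, $\varphi$ is monitorable from above.

*Step 4: $E$ has an integer zero.* By Step 1, some $y\in K$ has $m(y)>0$ and $\psi(y)=-1$. Since $E(1,\dots,1)\ne0$, some full chain $M$ has $m>0$ and $\psi>0$. On the segment from $x(M)$ to $y$, the function $m$ stays positive, so $\varphi$ tends to $+\infty$ on approaching the first zero of $\psi$. By Lemma 4(a), there is a value $v>\varphi(M)+1$ that every sound monitor includes with probability at least $1-\delta$ at every time. Hence $\varphi$ is not monitorable from above. ∎

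## 8 Conclusion

Without a mixing-time bound, the monitorable BSEs on countable Markov chains are exactly those represented by anchored expressions. They strictly extend PSEs and retain their convergence rates. A stationary start replaces anchored atoms by fading atoms, at the price of arbitrarily slow convergence.

We have not implemented the monitors or optimized the constants in their widths. Finding the best constants for anchored expressions, and the smallest arity at which one-sided monitorability becomes undecidable, remain open.
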